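# Certifying Infeasibility in Polynomially Many Iterations of an Infeasible-Interior-Point Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Todd showed that, on a strictly infeasible linear program, a step of the standard infeasible-interior-point method is also a Newton step for a "shadow" problem whose solutions certify infeasibility, provided that the iterate meets certain assumptions. He asked for parameter rules that bring these assumptions about and make the shadow iterates converge, with a polynomial bound.

We give such a rule. It uses the standard Newton system, starts from $x=s=\rho e$, $y=0$ for any $\rho>0$, and lets the centering parameter exceed one. Let $\Theta$ bound the sizes of the data, the starting point, and a solution or certificate. On a strictly infeasible instance with $n$ variables, all iterates after the first $O(n\ln\Theta)$ satisfy Todd's assumptions and give exact certificates, and the shadow iterates are $\epsilon$-optimal after $O(n\ln(\Theta/\epsilon))$ iterations. Within the latter bound, the rule solves feasible instances to accuracy $\epsilon$ and finds an $\epsilon$-certificate for all other instances. From a sufficiently large starting point, the constant centering parameter $1/2$ already yields exact certificates of strict infeasibility. The results extend to the Nesterov–Todd direction over symmetric cones, for instances that have a complementary optimal pair or a certificate.

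## 1 Introduction

Infeasible-interior-point (IIP) methods have been a standard tool for linear programming since the implementations of Lustig, Marsten, and Shanno [5]. They apply damped Newton steps directly to the central path equations, without artificial variables. Kojima, Megiddo, and Mizuno [4] proved global convergence. Zhang [17], Mizuno [6], and Potra [11] obtained polynomial bounds for either approaching optimality or excluding optimal solutions from a large region.

When the primal or dual problem is infeasible, there is no central path, and the desired output is a Farkas certificate. Todd [14] explained why IIP methods tend to find one anyway. Suppose that the primal problem is strictly infeasible, the dual iterate is feasible, and the dual objective is positive and increases along the search direction. Then a projective transformation turns the step into a Newton step for a well-posed *shadow* pair of problems, whose dual solutions are certificates.

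That theorem concerns a single step and takes its hypotheses as given. For the algorithm of [4], Todd also obtained a certificate as the limit of a subsequence, with no rate. In [14, Section 5.2] he asked for one strategy for the centering parameter and step sizes that, without knowing the status of the instance, would:

- approach optimality on feasible instances;
- attain these hypotheses on strictly infeasible instances and drive the shadow iterates to optimality, unless it finds a certificate;
- do so with a polynomial iteration bound.

Our purpose is to supply such a strategy. The main result, Theorem 4.1, turns the hypotheses of Todd's theorems into conclusions that hold permanently after polynomially many iterations. It also gives exact certificates and linear convergence of the shadow iterates to their optimal set. Without strictness, it gives approximate certificates. We know of no earlier rule with these properties for the standard Newton system.

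We depart from the framework of [14] in one respect: the centering parameter $\sigma$ is not confined to $[0,1]$. It is raised until the second-order term of the Newton step is small relative to $\sigma^2$. The corresponding parameter for the shadow problems does eventually lie in $(0,1)$. If the starting point is large, as in the classical polynomial analyses, then $\sigma=1/2$ suffices for exact certificates of strict infeasibility (Theorem 5.1).

Section 2 fixes notation and states Todd's result. Section 3 compares our setting with homogeneous approaches, which have better bounds but use other Newton systems. Section 4 presents the rule and proves the main theorem. Section 5 treats a constant centering parameter, Section 6 treats symmetric cones, and Section 7 lists some remaining questions.

## 2 Linear Programming

We consider

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},$$

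where $A\in\mathbf R^{m\times n}$ has full row rank. Fix a vector $d$ with $Ad=b$. Products, quotients, and square roots of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm.

A point is *$\epsilon$-optimal* for a dual pair of problems if it satisfies the sign constraints and if the norms of its equality residuals, its complementarity, and the absolute difference of its objective values are all at most $\epsilon$.

### 2.1 Certificates of infeasibility

A *certificate* for $(P)$ is a pair $(\bar y,\bar s)$, and one for $(D)$ is a vector $\tilde x$, satisfying respectively

$$A^T\bar y+\bar s=0,\quad \bar s\ge0,\quad b^T\bar y=1;\qquad\qquad A\tilde x=0,\quad \tilde x\ge0,\quad c^T\tilde x=-1.$$

By the Farkas lemma, a problem is infeasible exactly when it has a certificate. A certificate is *strict* if $\bar s>0$ (or $\tilde x>0$), and the problem is then *strictly infeasible*. If one problem is strictly infeasible, the other is strictly feasible.

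In an *$\epsilon$-certificate*, the homogeneous equation may have a residual of norm at most $\epsilon$. Such a certificate shows that any feasible $x$ (or $y$) has norm at least $1/\epsilon$.

Our bounds involve a number $\Theta_0\ge\max\{2,n,\|A\|,\|c\|_1,\|d\|_1\}$. According to the case under discussion, we require it also to bound:

- $\|x^*\|_1+\|s^*\|_1$ for some optimal pair, in the feasible case;
- $\|\bar s\|_1$ (or $\|\tilde x\|_1$) for some certificate, in the infeasible case;
- $\|\bar s\|_1$ and $1/\min_j\bar s_j$ (or the same for $\tilde x$) for some strict certificate, in the strictly infeasible case.

For rational data of length $L$, with $d$ a basic solution, one can take $\ln\Theta_0=O(L)$.

### 2.2 The infeasible-interior-point iteration

We start from $x_0=s_0=\rho e$, $y_0=0$, where $\rho>0$, and put $\Theta:=\max\{\Theta_0,\rho,1/\rho\}$. At a point with $x,s>0$, write

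$$q:=x^Ts,\qquad \mu:=q/n,\qquad \beta:=b^Ty,\qquad \gamma:=-c^Tx .$$

The search direction solves

$$A^T\Delta y+\Delta s=c-A^Ty-s,\qquad A\Delta x=b-Ax,\qquad s\Delta x+x\Delta s=\sigma\mu e-xs. \tag{2.1}$$

The next iterate is $x_+=x+\alpha_P\Delta x$, $(y_+,s_+)=(y,s)+\alpha_D(\Delta y,\Delta s)$. We put $\Delta\beta:=b^T\Delta y$ and $\Delta\gamma:=-c^T\Delta x$.

With step sizes in $(0,1]$, every iterate satisfies

$$Ax=\phi Ax_0+(1-\phi)b,\qquad \hat c:=A^Ty+s=\psi s_0+(1-\psi)c, \tag{2.2}$$

where $\phi,\psi\in[0,1]$ are the products of the past factors $1-\alpha_P$ and $1-\alpha_D$.

### 2.3 Shadow iterates

For primal infeasibility, Todd's shadow problems are

$$(\bar P)\quad\min\{\bar\zeta: A\bar x+b\bar\zeta=Ax_0,\ \bar x\ge0\},$$

$$(\bar D)\quad\max\{(Ax_0)^T\bar y: A^T\bar y+\bar s=0,\ b^T\bar y=1,\ \bar s\ge0\}.$$

The shadow iterate is $(\bar x,\bar\zeta)=(x,\phi-1)/\phi$, $(\bar y,\bar s)=(y,s)/\beta$.

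For dual infeasibility they are

$$(\tilde P)\quad\min\{s_0^T\tilde x: A\tilde x=0,\ -c^T\tilde x=1,\ \tilde x\ge0\},$$

$$(\tilde D)\quad\max\{\tilde\kappa: A^T\tilde y-c\tilde\kappa+\tilde s=s_0,\ \tilde s\ge0\}.$$

The shadow iterate is $\tilde x=x/\gamma$, $(\tilde y,\tilde\kappa,\tilde s)=(y,1-\psi,s)/\psi$.

**Theorem 2.1** (Todd [14, Theorems 4.1 and 4.3]) *Let $(P)$ be strictly infeasible. If $(y,s)$ is feasible, $\beta>0$, and $\Delta\beta>0$, then the shadow iterate moves by a damped Newton step for $(\bar P)$ and $(\bar D)$, with centering parameter $\bar\sigma=\sigma\beta/\Delta\beta$.*

*Let $(D)$ be strictly infeasible. If $x$ is feasible, $\gamma>0$, and $\Delta\gamma>0$, then the same holds for $(\tilde P)$ and $(\tilde D)$, with $\tilde\sigma=\sigma\gamma/\Delta\gamma$.*

The proof is an algebraic computation that does not use $\sigma\le1$.

### 2.4 Primal-dual symmetry

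Let the rows of $B$ be an orthonormal basis of the null space of $A$. Consider

$$(P')\quad\min\{d^Ts: Bs=Bc,\ s\ge0\},\qquad (D')\quad\max\{(Bc)^Ty': B^Ty'+x=d,\ x\ge0\},$$

started with $y'_0=0$. This pair exchanges $x$ with $s$, $c$ with $d$, and $\phi$ with $\psi$. Its Newton system gives the same $\Delta x$ and $\Delta s$ as (2.1). Its iterates satisfy

$$B^Ty'+x=\hat d:=\phi x_0+(1-\phi)d,\qquad \beta':=(Bc)^Ty'=c^T(\hat d-x). \tag{2.3}$$

The certificates for $(P')$ are the pairs $(-B\tilde x,\tilde x)$, where $\tilde x$ is a certificate for $(D)$. The same $\Theta_0$ therefore serves for both pairs.

## 3 Homogeneous and Related Approaches

Polynomial bounds for finding certificates are known when the Newton system may be changed. Ye, Todd, and Mizuno [16] obtain $O(\sqrt nL)$ iterations through a self-dual embedding, and Nesterov, Todd, and Ye [10] treat general cones. Karimi and Tunçel [3] obtain square-root bounds with one artificial variable, including exact certificates in the strictly infeasible case. Nesterov [8] gives a recent infeasible-start scheme based on another auxiliary problem.

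Mizuno, Todd, and Ye [7] recast embedding methods as generalized IIP methods. Their Newton steps aim at points with an adjustable amount of infeasibility, whereas (2.1) always aims at zero residuals. For IIP methods, Todd and Ye [15] and Rangarajan and Todd [12] give stopping rules that indicate infeasibility.

Our bounds have the factor $n$, as do Mizuno's for IIP methods [6], so they do not match the $\sqrt n$ of the embeddings. Our contribution is to obtain certificates and shadow convergence from (2.1), choosing only $\sigma$, $\alpha_P$, and $\alpha_D$.

We borrow one idea from the homogeneous model: the ratio of $b^Ty-c^Tx$ to the complementarity signals infeasibility. The suggestion to choose parameters with the shadow iterates in mind is from [14, Section 5.3].

## 4 An Infeasible-Interior-Point Method

### 4.1 The parameter rule

All iterates will lie in

$$\mathcal N:=\{(x,y,s): x,s>0,\ \|xs-\mu e\|\le\mu/4\}.$$

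Define

$$v:=\sqrt{xs},\qquad p_x:=v\Delta x/x,\qquad p_s:=v\Delta s/s,\qquad \delta:=-\frac{\Delta x^T\Delta s}{\sigma^2q},$$

$$g:=b^Ty-c^Tx,\qquad z:=1+g/q,\qquad \Gamma:=\max\{\|c\|_\infty,\rho\}.$$

We write $p_x(\sigma)$ and $\delta(\sigma)$ when the dependence on $\sigma$ matters.

The solution of (2.1) is affine in $\sigma$. The coefficients of $\sigma$ in $\Delta x$ and $\Delta s$ lie in the null space and row space of $A$, so they are orthogonal. Hence $\Delta x^T\Delta s$ is affine in $\sigma$, and $\delta(\sigma)\to0$ as $\sigma\to\infty$.

**Ordinary step.** Take the least $\sigma\ge1/2$ with $\delta(\sigma)\le16$. Set $\alpha_P=\alpha_D=\eta/\sigma$. Here $\eta=1/(96n)$, or any larger value up to $1/96$ for which the new point lies in $\mathcal N$.

**Full dual step.** Take $\sigma=100\|p_x(0)\|/\sqrt\mu$, $\alpha_P=1/\sigma$, and $\alpha_D=1$. The test for this step is

$$s\ge200n^{3/2}\Gamma e,\qquad z\ge8,\qquad \phi\,x_0^Ts\ge30q. \tag{4.1}$$

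**Full primal step.** This step and its test are the full dual step and its test for $(P')$ and $(D')$.

**The algorithm** takes a full step at the first iterate, if any, that passes one of the two tests. All its other steps are ordinary. Each iteration needs one factorization and two solves. The algorithm uses neither $\Theta$ nor a target accuracy.

**Theorem 4.1** *For every $\rho>0$, the algorithm generates an infinite sequence in $\mathcal N$. For $0<\epsilon<1$ there are $K_0=O(n\ln\Theta)$ and $K_\epsilon=O(n\ln(\Theta/\epsilon))$, with absolute implied constants, such that the following hold.*

*(a) If $(P)$ and $(D)$ are feasible, then every iterate with $k\ge K_\epsilon$ is $\epsilon$-optimal.*

*(b) If $(P)$ is strictly infeasible, then at every iteration $k\ge K_0$ the pair $(y,s)$ is feasible, $\beta>0$, $\Delta\beta>0$, and $0<\bar\sigma<1$. Moreover, $(y,-A^Ty)/\beta$ is an exact strict certificate. For $k\ge K_\epsilon$, the shadow iterate is $\epsilon$-optimal for $(\bar P)$ and $(\bar D)$.*

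*(c) If $(D)$ is strictly infeasible, then at every iteration $k\ge K_0$ the point $x$ is feasible, $\gamma>0$, $\Delta\gamma>0$, and $0<\tilde\sigma<1$. Moreover, a positive multiple of $x-d$ is an exact strict certificate. For $k\ge K_\epsilon$, the shadow iterate is $\epsilon$-optimal for $(\tilde P)$ and $(\tilde D)$.*

*(d) If at least one problem is infeasible, strictly or not, then at some iteration $k\le K_\epsilon$ either $(y,s)/\beta$ or $x/\gamma$ is an $\epsilon$-certificate.*

Thus in cases (b) and (c), Theorem 2.1 applies to every step after $K_0$. By Hoffman's error bound [2], the distance to the relevant optimal set tends to zero at a linear rate in (a)–(c). This is the sense in which we claim convergence. We do not claim convergence to a single point when the optimal solution is not unique.

### 4.2 Steps with equal step sizes

For use in Section 5, we analyze a slightly larger class of steps. Put $\bar\delta:=\max\{16,\delta\}$. Call a step *admissible* if:

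- $\sigma\ge1/2$, and either $\sigma=1/2$ or $\delta=16$;
- $\alpha_P=\alpha_D=\alpha:=\eta/\sigma$, where $1/(6n\bar\delta)\le\eta\le1/(6\bar\delta)$;
- it leads from $\mathcal N$ to $\mathcal N$.

The next lemma shows that ordinary steps exist and are admissible.

**Lemma 4.1** *At a point of $\mathcal N$, every $\sigma\ge1/2$ gives*

$$\delta\ge-\tfrac{13}{48},\qquad \|p_x\|^2+\|p_s\|^2\le\left(\tfrac{13}{12}+2\delta\right)\sigma^2q. \tag{4.2}$$

*The step of size $\alpha=\eta/\sigma$ with $\eta=1/(6n\bar\delta)$ remains in $\mathcal N$.*

**Proof:** Let $f:=\mu v^{-1}-v$. Since $3\mu/4\le v_j^2\le5\mu/4$, we have

$$v^Tf=0,\qquad \|f\|^2\le\mu/12. \tag{4.3}$$

The last equation of (2.1) reads $p_x+p_s=(\sigma-1)v+\sigma f$. As $|\sigma-1|\le\sigma$, this gives $\|p_x+p_s\|^2\le\frac{13}{12}\sigma^2q$. Now (4.2) follows from $p_x^Tp_s=-\delta\sigma^2q$ and $4p_x^Tp_s\le\|p_x+p_s\|^2$.

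For the stated $\eta$, both $\alpha\|p_x\|$ and $\alpha\|p_s\|$ are at most $\eta\sqrt{3\bar\delta q}<\sqrt{3\mu/4}$. Hence $x_+,s_+>0$. Furthermore,

$$(v+\alpha p_x)(v+\alpha p_s)=(1-\alpha)v^2+\eta\mu e+\alpha^2p_xp_s,\qquad q_+=(1-\alpha+\eta-\eta^2\delta)q. \tag{4.4}$$

Subtracting the mean of a vector does not increase its norm, so

$$\|x_+s_+-\mu_+e\|\le(1-\alpha)\mu/4+\eta^2n\left(\tfrac{13}{24}+\delta\right)\mu.$$

The last term is at most $\eta\mu/5$, which is at most $\eta(1-\eta\delta)\mu/4$ because $\eta\delta\le1/6$. The right side is therefore at most $\mu_+/4$. □

Put

$$\omega:=q/\phi,\qquad h:=g-\phi g_0,\qquad Z:=1+h/q=z-g_0/\omega .$$

Initially $\omega_0=n\rho^2$ and $Z_0=1$. Also $|g_0|\le\Theta^2$.

**Lemma 4.2** *For an admissible step, let $\eta':=\eta(1-\eta\delta)/(1-\alpha)$. Then $5\eta/6\le\eta'\le1.03\eta$, and*

$$\omega_+=(1+\eta')\omega,\qquad (1+\eta')z_+=z+\eta\sigma\delta,\qquad (1+\eta')Z_+=Z+\eta\sigma\delta. \tag{4.5}$$

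**Proof:** The bounds on $\eta'$ follow from $\eta\le1/96$, $\alpha\le1/48$, and $-13\eta/48\le\eta\delta\le1/6$. By (4.4), $q_+=(1-\alpha)(1+\eta')q$, which gives the first equation.

Let $r_P=Ax-b$ and $r_D=A^Ty+s-c$. Direct calculation gives

$$q+g=r_D^Tx-r_P^Ty,\qquad -\Delta x^T\Delta s=r_D^T\Delta x-r_P^T\Delta y.$$

The step multiplies both residuals by $1-\alpha$. Hence

$$q_++g_+=(1-\alpha)(q+g-\alpha\Delta x^T\Delta s)=(1-\alpha)q(z+\eta\sigma\delta).$$

This is the second equation. The third follows from the first two. □

A step with $\sigma>1/2$ may increase $q$, but by (4.5) it also pushes $Z$ upward. The next lemma balances these effects. Let $T_k:=\eta_0+\dots+\eta_{k-1}$. Each ordinary step adds at least $1/(96n)$ to $T_k$.

**Lemma 4.3** *In a run of admissible steps from the starting point:*

*(i) $e^{0.8\eta}\omega\le\omega_+\le2\omega$ at every step;*

*(ii) $Z_k\ge-1/4$ for all $k$;*

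*(iii) if $i<k$ and $Z_{i+1},\dots,Z_k\le9$, then $q_k\le2q_i\,e^{-0.4(T_k-T_i)}$.*

**Proof:** Part (i) follows from the bounds on $\eta'$.

For (ii), $\delta$ can be negative only when $\sigma=1/2$. Thus $\eta\sigma\delta\ge-13\eta/96\ge-\eta'/4$, and induction using (4.5) gives the claim.

For (iii), let $\Psi:=\ln q-Z/16$. By (4.4) and (4.5),

$$\Psi_+-\Psi\le\eta\left(1-\frac1\sigma-\eta\delta-\frac{\sigma\delta}{16}\right)+\frac{\eta'Z_+}{16}.$$

If $\sigma=1/2$, the expression in parentheses is at most $-1+\frac{13}{48}(\frac1{96}+\frac1{32})<-0.98$. If $\delta=16$, it is at most $1-1/\sigma-\sigma\le-1$. When $Z_+\le9$, the last term is at most $0.58\eta$.

So each of these steps lowers $\Psi$ by at least $0.4\eta$. Sum over the steps, and use $Z_k-Z_i\le9.25$ and $e^{9.25/16}<2$. □

### 4.3 The feasible and infeasible cases

We first record two identities of a kind familiar in IIP analyses. Both assume $\phi=\psi$.

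For an optimal triple $(x^*,y^*,s^*)$, we have $x^Ts^*+s^Tx^*+g=\hat c^Tx^*-(Ax)^Ty^*$. By (2.2) and $c^Tx^*=b^Ty^*$, the right side is $\phi$ times its initial value. Therefore

$$h=\phi(x_0^Ts^*+s_0^Tx^*)-x^Ts^*-s^Tx^*\le\phi\rho\Theta_0,\qquad\text{so}\qquad Z\le1+\rho\Theta_0/\omega. \tag{4.6}$$

Next, $A(x-\phi x_0)=(1-\phi)b$ and $s-\phi s_0=(1-\phi)c-A^Ty$. Thus $(x-\phi x_0)^T(s-\phi s_0)=-(1-\phi)h$, that is,

$$\phi\rho(\|x\|_1+\|s\|_1)=q+(1-\phi)h+\phi^2q_0. \tag{4.7}$$

**Proposition 4.1** *If both problems are feasible, a run of ordinary steps satisfies the conclusion of Theorem 4.1(a).*

**Proof:** Let $i$ be the first index with $\omega_i\ge\Theta^2$. By Lemma 4.3(i), $i=O(n\ln\Theta)$ and $q_i\le\omega_i\le2\Theta^3$. By (4.6), $Z_k\le2$ for $k\ge i$. Lemma 4.3(iii) now gives

$$q_k\le4\Theta^3e^{-(k-i)/(240n)}.$$

The residuals are $\phi_k\le q_k/\Theta^2$ times their initial values, whose norms are $\Theta^{O(1)}$. Finally, $|g_k|=|(Z_k-1)q_k+\phi_kg_0|\le3q_k$. □

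Now let $(\bar y,\bar s)$ be a certificate for $(P)$. As in [14, Proposition 5.1], equation (2.2) gives $0\le\bar s^Tx=\phi\bar s^Tx_0-(1-\phi)$. Hence

$$\phi\ge\phi_*:=1/(1+\Theta^2). \tag{4.8}$$

By symmetry, $\psi\ge\phi_*$ if $(D)$ is infeasible. If $(P)$ is strictly infeasible, the same equation and $xs\ge\frac34\mu e$ give

$$\|x\|_1\le\phi\rho\Theta_0^2,\qquad s\ge\frac{3\omega}{4n\rho\Theta_0^2}\,e. \tag{4.9}$$

**Proposition 4.2** *Suppose that at least one problem is infeasible. In a run of admissible steps from the starting point, $Z_{i+1},\dots,Z_k\le9$ implies*

$$T_k-T_i\le2.5\ln(2/\phi_*).$$

*A run of ordinary steps satisfies the conclusion of Theorem 4.1(d).*

**Proof:** Here $\phi=\psi\ge\phi_*$, so $q_k\ge\phi_*\omega_k\ge\phi_*\omega_i\ge\phi_*q_i$. Lemma 4.3(iii) gives the first claim.

Let $W:=\Theta^3/(\phi_*\epsilon)$, which is at least $|g_0|$. By the first claim and Lemma 4.3(i), within $O(n\ln(\Theta/\epsilon))$ ordinary steps we reach a point with $\omega\ge W$ and $Z>9$. There

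$$\beta+\gamma=g=\phi\big((Z-1)\omega+g_0\big)\ge7\phi_*W.$$

Thus $\beta$ or $\gamma$ exceeds $\Theta^3/\epsilon$. By (2.2), both $\|A^Ty+s\|$ and $\|Ax\|$ are at most $\Theta^3$. □

### 4.4 The primal strictly infeasible case

We next show that, once $s$ and $z$ are large, the ordinary rule makes $z$ grow geometrically. Since $1/z$ controls the complementarity of the shadow iterate, this will give its convergence.

**Lemma 4.4** *Suppose that an iterate in $\mathcal N$ satisfies*

$$s\ge100\sqrt n\,\Gamma e,\qquad z\ge8. \tag{4.10}$$

*(i) We have $0.87zq\le\beta\le zq$ and $-A^Ty\ge0.99s$. In particular, $(y,-A^Ty)/\beta$ is a strict certificate.*

*(ii) For every $\sigma$, $\|p_x(\sigma)\|\ge0.98z\sqrt q$.*

*(iii) An ordinary step has $q_+\ge q$, $z_+\ge e^\eta z$, $\Delta\beta>0$, and $0<\sigma\beta/\Delta\beta\le6/11$.*

**Proof:** By (2.2), both $|c|$ and $|\hat c|$ are at most $\Gamma e\le0.01s$. Part (i) follows from $\beta=(z-1)q+c^Tx$ and $-A^Ty=s-\hat c$.

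Multiplying $A\Delta x=b-Ax$ by $y^T$ gives

$$-(s-\hat c)^T\Delta x=\beta+(s-\hat c)^Tx\ge(z-0.02)q.$$

The left side is at most $1.01\sqrt q\,\|p_x\|$. This proves (ii).

For an ordinary step, (4.2) bounds $\|p_x\|$ and $\|p_s\|$ by $5.76\sigma\sqrt q$. By (ii), $\sigma\ge z/6\ge4/3$, and so $\delta=16$. Then

$$q_+/q=1+\eta(1-1/\sigma-16\eta)\ge1.$$

Also $\alpha\le16\eta$, so $\eta'\le\eta$. By (4.5),

$$z_+\ge z\,\frac{1+8\eta/3}{1+\eta}\ge e^\eta z.$$

Finally, $b=A(x+\Delta x)$ and $A^T\Delta y=c-\hat c-\Delta s$. Therefore

$$\begin{aligned}\Delta\beta&=16\sigma^2q-x^T\Delta s+(x+\Delta x)^T(c-\hat c)\\&\ge16\sigma^2q-5.76\sigma q-0.02(1+5.76\sigma)q\ \ge\ 11\sigma^2q .\end{aligned}$$

Since $0<\beta\le zq\le6\sigma q$, the last claim follows. □

**Lemma 4.5** *Suppose that an iterate in $\mathcal N$ satisfies the first two inequalities of (4.1). Then all iterates obtained from it by ordinary steps satisfy (4.10).*

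**Proof:** Let $(x,y,s)$ be the given iterate. Let $(x^\circ,y^\circ,s^\circ)$ be a later one, and assume inductively that (4.10) holds at the intervening iterates. By Lemma 4.4, $q^\circ\ge q$ and $z^\circ\ge8$.

We have $Ax^\circ=\lambda Ax+(1-\lambda)b$ for some $\lambda\in(0,1]$. Multiplying by $-y^T$ gives

$$0.99s^Tx^\circ\le(s-\hat c)^Tx^\circ=\lambda(s-\hat c)^Tx-(1-\lambda)\beta\le1.01q.$$

Thus $\|x^\circ\|_\infty\le1.03q/(200n^{3/2}\Gamma)$, and

$$s^\circ\ge\frac{3q^\circ}{4n\|x^\circ\|_\infty}\,e\ge100\sqrt n\,\Gamma e.\qquad\square$$

**Lemma 4.6** *If an iterate in $\mathcal N$ satisfies (4.1), then the full dual step leads to a point of $\mathcal N$ with $(y_+,s_+)$ feasible, $s_+\ge s$, $q_+\ge q$, and $z_+\ge8$.*

**Proof:** Lemma 4.4(ii) gives $\sigma>700$. The dual equations hold at the new point because $\alpha_D=1$.

Let $\Pi$ be the orthogonal projector onto the null space of $A\,\mathrm{diag}(x/v)$. The coefficient of $\sigma$ in $p_x(\sigma)$ is $\Pi(\mu v^{-1})$. Hence

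$$p:=p_x(\sigma)/\sigma=\Pi f+\Pi v+p_x(0)/\sigma.$$

Since $v=(x/v)(\hat c-A^Ty)$ and $|\hat c|\le s/(100\sqrt n)$, we have $\|\Pi v\|\le0.01\sqrt\mu$. The choice of $\sigma$ gives $\|p_x(0)\|/\sigma=0.01\sqrt\mu$. By (4.3),

$$\|p\|\le0.31\sqrt\mu,\qquad\|f-p\|\le0.31\sqrt\mu.$$

From $v+p_s=\sigma\mu v^{-1}-p_x$ we obtain

$$x_+=(x/v)(v+p),\qquad s_+=\sigma(s/v)(\mu v^{-1}-p).$$

Now $|p|\le0.36v$ and $\frac45v\le\mu v^{-1}\le\frac43v$. So $x_+>0$ and

$$0.44\sigma s\le s_+\le1.7\sigma s. \tag{4.11}$$

Moreover,

$$x_+s_+=\sigma(v+p)(\mu v^{-1}-p)=\sigma\big(\mu e+p(f-p)\big),\qquad\|p(f-p)\|\le0.1\mu.$$

It follows that $0.9\sigma q\le q_+\le1.1\sigma q$ and $\|x_+s_+-\mu_+e\|\le\mu_+/9$.

It remains to bound $z_+$. We use $(1-\phi)b=A(x-\phi x_0)$, then (4.11) with $|c|\le0.01\sigma s$, and then the last inequality of (4.1):

$$(1-\phi)\beta_+=(s_+-c)^T(\phi x_0-x)\ge\sigma(0.43\phi x_0^Ts-1.71q)\ge11\sigma q\ge10q_+.$$

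Thus $\beta_+\ge10q_+$. Since $|c^Tx_+|\le0.01q_+$, we get $z_+\ge8$. □

**Proof of Theorem 4.1(b):** By Lemma 4.4(i), the dual test can succeed only if $(P)$ is strictly infeasible. By symmetry, the primal test can succeed only if $(D)$ is. Lemmas 4.1 and 4.6 therefore show that the algorithm is well defined on every instance and stays in $\mathcal N$.

Let $(P)$ be strictly infeasible. Then $(D)$ is feasible, so the primal test never succeeds. We show that a run of ordinary steps meets (4.1) after three stages, each of $O(n\ln\Theta)$ iterations.

First, by (4.9) and Lemma 4.3(i), the inequalities $s\ge200n^{3/2}\Gamma e$ and $\omega\ge|g_0|$ hold at all iterates after $O(n\ln\Theta)$ steps.

Second, Proposition 4.2 then gives an iterate with $Z>9$, and hence $z>8$. From there on, Lemma 4.4 shows that each step multiplies $z$ by at least $e^{1/(96n)}$.

Third, $\beta=-d^T(s-\hat c)\le1.01\Theta\|s\|_1$. Consequently

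$$\phi x_0^Ts=\phi\rho\|s\|_1\ge\frac{0.87\,\phi_*\rho}{1.01\,\Theta}\,zq,$$

which exceeds $30q$ after $O(n\ln\Theta)$ further steps.

The algorithm therefore takes its full dual step at some iteration $j=O(n\ln\Theta)$. By Lemmas 4.4–4.6, every iterate with $k>j$ is dual feasible and satisfies (4.10), and

$$q_k\ge q_j\ge\phi_*n\rho^2,\qquad z_k\ge8e^{(k-j-1)/(96n)},\qquad\beta_k\ge0.87z_kq_k. \tag{4.12}$$

Lemma 4.4 now gives all the assertions concerning $K_0$.

The shadow iterate satisfies every equation of $(\bar P)$ and $(\bar D)$ except that $A^T\bar y+\bar s=c/\beta$. In addition,

$$\bar x^T\bar s=\frac q{\phi\beta}\le\frac{1.2}{\phi_*z},\qquad 0\le\bar\zeta-(Ax_0)^T\bar y=\bar x^T(\bar s-c/\beta)\le1.01\,\bar x^T\bar s.$$

By (4.12), these two quantities and $\|c\|/\beta$ are at most $\Theta^{O(1)}e^{-(k-j-1)/(96n)}$. This proves the assertion concerning $K_\epsilon$. □

### 4.5 The dual strictly infeasible case and the remaining assertions

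**Proof of Theorem 4.1(c):** The algorithm is unchanged by the symmetry of Section 2.4, so the proof of (b) applies to $(P')$ and $(D')$. After the full primal step, $x$ is feasible. By (2.3),

$$\beta'=\gamma+c^Td,\qquad\Delta\beta'=\Delta\gamma>0,$$

and $(x-d)/\beta'$ is a strict certificate for $(D)$.

By (4.12) for the primed pair, after $O(n\ln\Theta)$ more steps we have $|c^Td|\le\Theta^2\le\beta'/2$ permanently. Then $\beta'/2\le\gamma\le3\beta'/2$. Hence $\gamma>0$ and $0<\tilde\sigma\le9/11$.

The only residual of the shadow iterate is $A\tilde x=b/\gamma$. Also

$$\tilde x^T\tilde s\le\frac{2q}{\psi\beta'},\qquad s_0^T\tilde x-\tilde\kappa=\tilde x^T\tilde s+\frac{d^T(\hat c-s)}{\psi\gamma}.$$

Here $\psi\ge\phi_*$, and $\|s\|_1\le\Theta^3$ by (4.9) for the primed pair. All three errors therefore decrease as in (b). □

**Proof of Theorem 4.1(a) and (d):** If neither problem is strictly infeasible, no test succeeds, and Propositions 4.1 and 4.2 apply. If one is strictly infeasible, (d) follows from (b) or (c), because an $\epsilon$-optimal shadow iterate contains an $\epsilon$-certificate. □

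## 5 A Constant Centering Parameter and Implications

### 5.1 Large starting points

If the starting point is large enough, a certificate can be reached without raising $\sigma$. The following method stays within the parameter ranges of [14]. It finds a certificate directly, and we make no claim that it first attains feasibility in the other problem.

**Theorem 5.1** *Let $\rho\ge9\Theta_0^3$, and take admissible steps with $\sigma=1/2$, stopping at the first iterate with $Z>9$.*

*(a) If both problems are feasible, the method never stops, and for $0<\epsilon<1$ all iterates after the first $O(n\ln(\rho/\epsilon))$ are $\epsilon$-optimal.*

*(b) If $(P)$ or $(D)$ is strictly infeasible, the method stops within $O(n\ln\rho)$ iterations. A positive multiple of $(y,-A^Ty)$ or of $x-\hat d$, respectively, is then an exact strict certificate.*

**Proof:** Such steps exist by Lemma 4.1. Note that $\Theta=\rho$.

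Suppose that $Z_1,\dots,Z_k\le9$. Summing $\eta\delta/2=Z_+-Z+\eta'Z_+$ gives $\sum_{i<k}\eta_i\delta_i\le16+19T_k$. Since $\bar\delta\le\delta+17$,

$$\frac k{6n}\le\sum_{i<k}\eta_i\bar\delta_i\le16+36T_k. \tag{5.1}$$

In case (a), (4.6) gives $Z\le2$ throughout. So $q_k\le2n\rho^2e^{-0.4T_k}$ and $\phi_k\le q_k/(n\rho^2)$. Using (5.1), we conclude as in Proposition 4.1.

In case (b), Proposition 4.2 and (5.1) give the iteration bound. The symmetry of Section 2.4 changes $g$ by $\phi(c^Tx_0-d^Ts_0)$, so it leaves $h$ and $Z$ unchanged. We may therefore assume that $(P)$ is strictly infeasible.

At the last iterate, $h>8q$ and $q\ge\phi q_0=\phi n\rho^2$. By (4.7),

$$\phi\rho(\|x\|_1+\|s\|_1)\le2q+h\le5h/4.$$

On the other hand,

$$h=d^T(\hat c-s)-c^Tx+\phi\rho\,e^Tc\le\Theta_0(\|x\|_1+\|s\|_1)+\Theta_0^2+2\Theta_0\phi\rho.$$

If $\phi\rho\ge5\Theta_0$, these inequalities give $h\le h/4+(\phi\rho)^2/2$. This contradicts $h>8\phi\rho^2$. Hence $\phi\rho<5\Theta_0$, and $\hat c\le6\Theta_0e$.

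By (4.9), $s\ge3\rho e/(4\Theta_0^2)\ge6.75\,\Theta_0e$. Thus $-A^Ty=s-\hat c>0$. Finally, using (4.9) again,

$$\beta=h+c^Tx+\phi g_0\ge\phi\rho\,(8\rho-\Theta_0^3-\Theta_0)>0.\qquad\square$$

For rational data one can take $\rho=2^{O(L)}$, which gives exact certificates of strict infeasibility in $O(nL)$ iterations.

### 5.2 Why the complementarity must be allowed to increase

The algorithm of [4] never increases $x^Ts$. From a small starting point, this restriction can prevent every iterate from giving an exact certificate of the form in Theorem 4.1(b).

Take $A=I_2$, $b=(4,-1)^T$, $c=e$, and $\rho=1$. The vector $\bar y=(-1,-5)^T$ shows that $(P)$ is strictly infeasible. Whatever centering parameters and positive step sizes are used, each iterate after the starting point has

$$x=(1+3t,\,1-2t)^T\quad\text{with }0<t<\tfrac12,\qquad s=e-y.$$

If $A^Ty\le0$, then $s\ge e$, and so $x^Ts\ge2+t>x_0^Ts_0$. Therefore no rule that keeps $x^Ts\le x_0^Ts_0$ can satisfy Theorem 4.1(b) for all $\rho$.

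## 6 Extensions to Conic Programming

Replace the orthant by the cone of squares $K$ of a Euclidean Jordan algebra of rank $n$, with identity $e$ and inner product $\langle u,u'\rangle=\mathrm{tr}(u\circ u')$ [1]. This covers semidefinite and second-order cone programming.

Inequalities now refer to the order of $K$, and $|u|\le u'$ means $-u'\le u\le u'$. Norms and minimum components are those of the vector of eigenvalues.

Let $Q$ denote the quadratic representation. Let $w$ be the scaling point with $Q_ws=x$, and put

$$G:=Q_w^{1/2},\qquad v:=G^{-1}x=Gs,\qquad p_x:=G^{-1}\Delta x,\qquad p_s:=G\Delta s.$$

The Nesterov–Todd direction [9] replaces the last equation of (2.1) by $p_x+p_s=\sigma\mu v^{-1}-v$. The neighborhood $\mathcal N$ is defined by $\|v^2-\mu e\|\le\mu/4$. The parameter rules are unchanged.

**Theorem 6.1** *Theorems 4.1 and 5.1 hold in this setting, with two changes of hypothesis. In part (a) of each, assume that optimal solutions with equal objective values exist. In Theorem 4.1(d), assume that a certificate exists.*

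**Proof:** Replace multiplication by $x/v$ and $s/v$ with the order-preserving self-adjoint maps $G$ and $G^{-1}$. Replace products of scaled vectors with Jordan products. The identities in Sections 2.4, 4, and 5 use only linear algebra, commutativity and bilinearity of the product, and the spectral calculus of $v$, so they remain valid. The componentwise estimates are replaced as follows.

1. *Products.* We have $\|u\circ u'\|\le\|u\|\|u'\|$. This bounds $p_x\circ p_s$ in Lemma 4.1 and $p\circ(f-p)$ in Lemma 4.6.

2. *Proximity after a step.* For $u,u'\in\operatorname{int}K$ and $\nu=\langle u,u'\rangle/n$, Schmieta and Alizadeh [13] show that
$$\|Q_u^{1/2}u'-\nu e\|\le\|u\circ u'-\nu e\|.$$
They also show that the spectrum of $Q_u^{1/2}u'$ is invariant under the scalings $(u,u')\mapsto(Q_au,Q_a^{-1}u')$, $a\in\operatorname{int}K$. For $u=G^{-1}x_+$ and $u'=Gs_+$, this spectrum is therefore that of $v_+^2$. The bounds on the scaled products in Lemmas 4.1 and 4.6 thus imply membership in $\mathcal N$.

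3. *Domination.* If $|u|\le u'$, then $\langle u'-u,u'+u\rangle\ge0$, so $\|u\|\le\|u'\|$. Hence $|u|\le ts$ implies
$$\|Gu\|\le t\sqrt q,\qquad|\langle u,x\rangle|\le tq,\qquad|\langle u,\Delta x\rangle|\le t\sqrt q\,\|p_x\|.$$
These are the estimates involving $c$ and $\hat c$ in Lemmas 4.4–4.6. Interiority of new points and (4.11) follow from $|u|\le\|u\|e$ and the eigenvalue bounds on $v$.

4. *Bounds on $x$ and $s$.* In $\mathcal N$ we have $v\ge\frac34\mu v^{-1}$. Applying $G^{-1}$ gives $s\ge\frac34\mu x^{-1}\ge3\mu e/(4\|x\|_\infty)$. Also $\langle u,x\rangle\ge\lambda_{\min}(u)\|x\|_1$ for $x\in K$, and $|\langle u,u'\rangle|\le\|u\|_\infty\|u'\|_1$. These give (4.9) and the remaining norm estimates in Sections 4 and 5.

Polyhedrality was otherwise used only to supply an optimal pair with zero gap for (4.6) and a certificate for (4.8). Both are now assumed. □

The interpretation of these steps as shadow Newton steps is given by [14, Theorem 6.1]. Our remarks on Hoffman's bound and on the length $L$ apply only to linear programming.

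## 7 Concluding Remarks

A rule for the three parameters of the standard IIP iteration can attain Todd's assumptions on every strictly infeasible linear program, keep them in force, and solve the shadow problems at a polynomial rate. The same rule solves feasible instances to any accuracy and gives approximate certificates for the others. Its main ingredient is to increase $\sigma$ until $-\Delta x^T\Delta s\le16\sigma^2x^Ts$.

Two questions are not settled here. The first is whether the factor $n$ can be lowered to $\sqrt n$ for infeasible instances while keeping (2.1). The second is whether some rule with $\sigma\le1$, perhaps with very different primal and dual step sizes, is polynomial from every starting point $\rho e$. We also make no claim for conic problems that have neither a complementary optimal pair nor a certificate.
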